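# On Learning as a Regularizer in Joint Schemes for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint schemes solve a variational inequality with map $F(\cdot;\theta^*)$ while estimating $\theta^*$ from noisy observations. For merely monotone maps, projected gradient steps can cycle, so existing schemes add a Tikhonov term or an extrapolation step. We ask whether the estimation error can replace these devices, and show that it can. Suppose the estimate is confined to a convex family of monotone models, one of which is strictly monotone; a weaker condition also suffices. Then the unregularized scheme approaches the solution set almost surely if $\sum\gamma_k^2<\infty$ and $\sum\gamma_k\epsilon_k=\infty$, where $\gamma_k$ is the steplength and $\epsilon_k$ is the order of the estimation error. This holds even when the same scheme fails with $\theta^*$ known, and the second condition is sharp. With independent data, the iterates converge to a deterministic solution selected by the bias of the estimator. The results cover least squares and stochastic gradient learning. For least squares, convergence to the solution set extends to persistently exciting, decision-dependent data.

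## I. INTRODUCTION

Monotone variational inequalities [2] describe the solutions of convex programs, saddle-point problems and many Nash games. Given a closed convex set $K$ and a map $F$, the problem VI$(K,F)$ asks for $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. Projected gradient steps solve strongly monotone problems. Under mere monotonicity, gradient dynamics may circle the solution forever, as in zero-sum games [3].

Jiang and Shanbhag [1] study maps with an unknown parameter $\theta^*$. Each of their iterations takes a projected gradient step at the current constrained least-squares estimate, and a Tikhonov term is added in the merely monotone case. Later joint schemes use Tikhonov regularization [4], [5], extragradient steps [5], or reflected steps with averaging [6]. In these analyses the estimation error is a perturbation to be dominated. For known parameters, convergence of plain gradient steps is obtained from further structure in the true problem, such as strict convexity in the primal variable [7].

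This paper asks whether a joint scheme needs to be regularized at all. If the parameter set contains only monotone models, and some are strictly monotone, then a true model that is not strictly monotone lies on its boundary. A constrained estimator is then biased toward the interior, where the models damp cycles. However, its fluctuations are as large as its bias, have long memory, and are correlated with the iterates. We show that the bias nevertheless decides the outcome.

1. With independent data, the unregularized scheme converges almost surely, and we identify its limit (Theorem 7). The true map needs no property beyond monotonicity and Lipschitz continuity.
2. With least squares, the iterates approach the solution set on the event that the regressors are persistently exciting, however these depend on past decisions (Theorem 9).
3. The steplength condition is sharp (Propositions 10 and 11). If computation and gradient learning both use steplengths $k^{-a}$ with $1/2<a<1$, convergence is guaranteed exactly when $a\le2/3$.

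To our knowledge, this stabilizing effect of learning is new. Several ingredients are classical. Boundary limit laws are known for constrained estimators [8] and constrained stochastic approximation [9]. Our reflection estimates follow Tanaka [10], and our martingale decomposition follows McLeish [11]. The averaging argument combines limiting occupation measures [12] with the ergodic theorem of Baillon and Brezis [13].

Section II describes the problem class, and Section III proves the convergence statements. Section IV treats sharpness and explicit examples, and Section V concludes.

We write $|\cdot|$ for the Euclidean or operator norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $\Pi_K$ for the projection onto $K$. Positive constants $c,C$ may change from line to line. In statements about an interval $r\le k<s$, the term $o(1)$ may be random and tends to zero as $r\to\infty$, uniformly in $s$.

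## II. MOTIVATING PROBLEMS AND FRAMEWORK

### A. Motivating problems

*a) Zero-sum games with unknown curvature:* Let $K$ be a product of two simplices and let $S$ be the skew-symmetric matrix of a matrix game. Allowing for unknown quadratic costs gives
$$F(x;\theta)=Sx+\operatorname{diag}(\theta)x,\qquad\theta\in[0,1]^n.$$
If the costs are in fact absent, then $\theta^*=0$.

*b) Linear programs with unknown curvature:* Let $x=(p,\lambda)$ range over a product of compact convex sets, and let $F=(\nabla_pL,-\nabla_\lambda L)$, where
$$L(p,\lambda;\theta)=c^\top p+\tfrac12\sum_i\theta_ip_i^2+\lambda^\top(Ap-a),\qquad\theta\in[0,1]^m.$$
At $\theta^*=0$ this is the Lagrangian of a linear program. No member of this family is strictly monotone.

### B. A general framework

**Assumption 1 (A1):** The sets $K\subset\mathbb R^n$ and $\Theta\subset\mathbb R^m$ are compact and convex, $\Theta$ has nonempty interior, and $\theta^*\in\Theta$. Moreover, $F(x;\theta)=F_0(x)+D(x)\theta$ with $F_0,D$ Lipschitz, and $F(\cdot;\theta)$ is monotone on $K$ for every $\theta\in\Theta$.

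Both source problems of [1] are affine in $\theta$. Monotonicity on all of $\Theta$ is not required in [1], but is assumed in [6].

Let $F^*=F(\cdot;\theta^*)$. The solution set $X^*$ of VI$(K,F^*)$ is nonempty, compact and convex; put $P=\Pi_{X^*}$. Let $d(\theta)=\operatorname{dist}(\theta,\partial\Theta)$, and let $\mathcal T$ be the tangent cone of $\Theta$ at $\theta^*$. Every compact subset of $\operatorname{int}\mathcal T$ lies in $t(\Theta-\theta^*)$ for all large $t$. Define
$$\rho(x,z)=\max_{\theta\in\Theta}\langle F(x;\theta)-F(z;\theta),x-z\rangle\ge0.$$

**Definition 1:** An *orbit* is a continuous path $y:[0,\infty)\to K$ such that, for all $z\in K$ and $t\le t'$,
$$|y(t')-z|^2-|y(t)-z|^2\le-2\int_t^{t'}\langle F^*(y(s)),y(s)-z\rangle\,ds.\tag{1}$$
A *stationary orbit* is a random orbit whose law is invariant under time shifts.

Inequality (1) is the integral form of the projected gradient flow. By monotonicity, any cluster point $\bar y$ of the time averages of an orbit satisfies $\langle F^*(z),\bar y-z\rangle\le0$ for all $z\in K$. Hence $\bar y\in X^*$ by Minty's lemma.

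The next assumption says that each persistent cycle is damped by some model in the family.

**Assumption 2 (A2):** If $y$ is an orbit and $\rho(y(t),z)=0$ for some $z\in X^*$ and all $t$, then $\operatorname{dist}(y(t),X^*)\to0$.

**Lemma 1:** Suppose (A1) holds.

(i) With $\kappa=1/(2\operatorname{diam}\Theta)$, all $\theta\in\Theta$, $x\in K$ and $z\in X^*$ satisfy
$$\langle F(x;\theta),x-z\rangle\ge\kappa\,d(\theta)\rho(x,z)+\langle D(z)(\theta-\theta^*),x-z\rangle.\tag{2}$$

(ii) (A2) holds if one member of the family is strictly monotone. It also holds for convex-concave saddle problems on a product set if one member is strictly convex in the primal variable. In particular, it holds for both problems of Section II-A.

*Proof:* (i) The function $h(\theta)=\langle F(x;\theta)-F(z;\theta),x-z\rangle$ is affine and nonnegative on $\Theta$. Let $\theta^\circ$ maximize it, and put $t=d(\theta)/\operatorname{diam}\Theta\le1$. Since $\theta+t(\theta-\theta^\circ)\in\Theta$, we have $(1+t)h(\theta)\ge t\rho(x,z)$. Together with $\langle F^*(z),x-z\rangle\ge0$, this gives (2).

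(ii) In the first case, $\rho(y(t),z)=0$ forces $y(t)=z$. In the second, it forces the primal component of $y(t)$ to be a constant $\bar p$. Let $\phi=-L(\bar p,\cdot\,;\theta^*)$. Testing (1) at $(\bar p,\lambda')$ gives
$$|\lambda(t')-\lambda'|^2-|\lambda(t)-\lambda'|^2\le-2\int_t^{t'}\big(\phi(\lambda(s))-\phi(\lambda')\big)ds.$$
Thus some cluster point of $\lambda(t)$ minimizes $\phi$, and the distance to that point is nonincreasing. So $y(t)$ converges. Its limit is also the limit of its time averages, and therefore lies in $X^*$. ∎

## III. CONVERGENCE UNDER NOISY OBSERVATIONS

At step $k$ we observe a regressor $g_k\in\mathbb R^m$ and the value $\ell_k=g_k^\top\theta^*+\xi_k$.

**Algorithm 1:** Given a deterministic $x_1\in K$, set
$$x_{k+1}=\Pi_K\big(x_k-\gamma_k(F(x_k;\theta_k)+w_{k+1})\big).$$
The estimate $\theta_k$ is a measurable function of the data, given by one of two rules:
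$$\theta_k\in\arg\min_{\theta\in\Theta}\sum_{i\le k}(\ell_i-g_i^\top\theta)^2,\tag{LS}$$
$$\theta_k=\Pi_\Theta\big(\theta_{k-1}+\beta k^{-b}g_k(\ell_k-g_k^\top\theta_{k-1})\big).\tag{SG}$$
In (SG), $\beta>0$, $1/2<b<1$, and $\theta_0\in\Theta$ is fixed.

With (LS), $w_k=0$ and $g_k=g(x_k)$, this is the scheme that [1] proposes for strongly monotone maps. With (SG), it is a coupled scheme of the kind studied in [4]. Put $\epsilon_k=k^{-1/2}$ for (LS) and $\epsilon_k=k^{-b/2}$ for (SG).

**Assumption 3 (A3):** The sequence $(g_k,\xi_k,w_k)$ is adapted to a filtration $(\mathcal F_k)$ with $\mathcal F_0$ trivial, and:

1. $|g_k|\le C$, $\mathbb E[w_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[|w_k|^2\mid\mathcal F_{k-1}]\le C$;
2. the $\xi_k$ have a common law with mean zero and variance $\sigma^2\in(0,\infty)$, and $\xi_k$ is independent of $(\mathcal F_{k-1},g_k)$.

**Assumption 4 (A4):** The steplengths $\gamma_k>0$ are deterministic, with $\sum\gamma_k^2<\infty$ and $\sum\gamma_k\epsilon_k=\infty$.

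In [1], the last condition is imposed on the Tikhonov parameter. Here it is imposed on the statistical error. For (LS), one may take $\gamma_k=1/(\sqrt k\log(k+1))$. For (SG), one may take $\gamma_k=k^{-a}$ with $1/2<a\le1-b/2$.

We record two elementary estimates. First, nonexpansivity of $\Pi_K$ gives, for any adapted $z_k\in K$,
$$|x_{k+1}-z_k|^2\le|x_k-z_k|^2-2\gamma_k\langle F(x_k;\theta_k),x_k-z_k\rangle+e_k,\tag{3}$$
where $e_k=-2\gamma_k\langle w_{k+1},x_k-z_k\rangle+C\gamma_k^2(1+|w_{k+1}|^2)$. Almost surely, $\sum e_k$ converges and $x_{k+1}-x_k\to0$. For constant $z_k=z$, the series converges uniformly in $z$, because its terms are affine in $z$.

Second, let
$$u_k=\theta_k-\theta^*,\qquad R_k=\sum_{i\le k}g_ig_i^\top,\qquad M_k=\sum_{i\le k}g_i\xi_i.$$
Under (LS), $u_k$ minimizes $\frac12u^\top R_ku-M_k^\top u$ over $\Theta-\theta^*$. For minimizers $u,u'$ associated with $(R,M)$ and $(R',M')$, the optimality conditions give
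$$\lambda_{\min}(R)|u|\le|M|,\qquad\lambda_{\min}(R)|u-u'|\le|M-M'|+|R-R'|\,|u'|.\tag{4}$$

### A. Averaging along orbits

The last term of (2) has no sign, and we first show that it averages out. Put $\psi_0(x)=D(Px)^\top(x-Px)$.

**Lemma 2:** Suppose (A1) and (A2) hold, and let $y$ be a stationary orbit. Then $\mathbb E\psi_0(y(0))=0$. Moreover, $\mathbb E\rho(y(0),Py(0))>0$ unless $y(0)\in X^*$ almost surely.

*Proof:* For $z'\in X^*$, the process $|y(t)-z'|$ is stationary and, by (1), nonincreasing. It is therefore almost surely constant, simultaneously for all $z'$ by continuity. Hence $z=Py(t)$ and $\operatorname{dist}(y(t),X^*)$ do not depend on $t$.

Any cluster point $\bar y$ of the time averages lies in $X^*$, so $\langle y(t)-z,\bar y-z\rangle\le0$. Averaging gives $\bar y=z$. Thus the time averages of $\psi_0(y(t))$ tend to zero, and stationarity gives the first claim.

If $\mathbb E\rho(y(0),z)=0$, then almost surely $\rho(y(t),z)=0$ for all $t$. By (A2), the constant distance to $X^*$ is zero. ∎

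**Lemma 3:** Suppose (A1), (A3) and (A4) hold. Let $K'\subset K$ be closed. Let $f$ be continuous, with $\mathbb Ef(y(0))>0$ for every stationary orbit in $K'$. Then there is a deterministic $c>0$ such that, almost surely on $\{\theta_k\to\theta^*\}$, some finite $N$ satisfies
$$\sum_{r\le k<s}\gamma_k(f(x_k)-c)\ge-N\quad\text{whenever }x_r,\dots,x_{s-1}\in K'.\tag{5}$$

*Proof:* Taking $z=y(t)$ in (1) shows that orbits are uniformly Hölder continuous. They therefore form a compact set under locally uniform convergence, and the laws of stationary orbits in $K'$ form a weakly compact set. Choose $c>0$ strictly below all the corresponding values of $\mathbb Ef(y(0))$.

Let $X$ interpolate the points $x_k$ linearly at the times $t_k=\sum_{i<k}\gamma_i$. On $\{\theta_k\to\theta^*\}$, summing (3) gives, uniformly in $z\in K$,
$$|x_s-z|^2-|x_r-z|^2\le-2\sum_{r\le k<s}\gamma_k\langle F^*(x_k),x_k-z\rangle+o(1)(1+t_s-t_r).$$
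The choice $z=x_r$ shows that $X$ is uniformly continuous. Its shifts $X(t+\cdot)$ are thus relatively compact, and all their limits as $t\to\infty$ are orbits.

If (5) fails for every $N$, there are intervals along which the sum tends to $-\infty$, so $t_s-t_r\to\infty$. Fix the sample path, draw $t$ uniformly from $[t_r,t_s]$, and take a weak limit point of the laws of $X(t+\cdot)$. This is the law of a stationary orbit in $K'$ with $\mathbb Ef(y(0))\le c$, a contradiction. ∎

**Lemma 4:** Let $V_k\ge0$, $V_{k+1}-V_k\to0$ and $\sum\gamma_k\epsilon_k=\infty$. Suppose that for each $\delta>0$ there is $c>0$ such that
$$V_s-V_r\le-c\sum_{r\le k<s}\gamma_k\epsilon_k+o(1)\quad\text{whenever }V_r,\dots,V_{s-1}\ge\delta.\tag{6}$$
Then $V_k\to0$.

*Proof:* Since the series diverges, $V_k<\delta$ infinitely often. For large $s$, let $r-1$ be the last such index before $s$. Then $V_s\le V_r+o(1)\le\delta+o(1)$. ∎

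### B. Independent regressors

**Assumption 5 (A5):** The $g_k$ are identically distributed, $g_k$ is independent of $\mathcal F_{k-1}$, and $Q=\mathbb Eg_kg_k^\top$ is positive definite.

Let $\tau_k=\sum_{i<k}\epsilon_i^2$. Both estimators forget their past on this time scale, and both are biased strictly inward.

**Lemma 5:** Suppose (A1), (A3) and (A5) hold. For either rule, $\theta_k\to\theta^*$ almost surely, and:

(a) $\|u_k\|\le C\epsilon_k$;

(b) $\|\mathbb E[\theta_k\mid\mathcal F_i]-\mathbb E\theta_k\|\le C\epsilon_ke^{-c(\tau_k-\tau_i)}$ for $1\le i\le k$;

(c) $\mathbb Eu_k/\epsilon_k\to v$ for some $v\in\operatorname{int}\mathcal T$.

For (LS),
$$v=\mathbb E\Big[\arg\min_{z\in\mathcal T}\big(\tfrac12z^\top Qz-G^\top z\big)\Big],\qquad G\sim N(0,\sigma^2Q).\tag{7}$$

*Proof:* Let $u_k'$ be the error obtained when the first $i$ observations are replaced by independent copies. It has the law of $u_k$ and is independent of $\mathcal F_i$. So the left side of (b) is at most $\|u_k-u_k'\|$.

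*Least squares.* By Hoeffding's inequality, $R_k\succeq kQ/2$ outside an event of exponentially small probability. Hence (4) and boundedness of $\Theta$ give consistency, (a), and
$$\|u_k-u_k'\|\le C\big(\sqrt i+i/\sqrt k\big)/k\le C\epsilon_k\sqrt{i/k}.$$
This is (b), since $\tau_k=\log k+O(1)$.

Next, $\sqrt k\,u_k$ minimizes $\frac12z^\top(R_k/k)z-(M_k/\sqrt k)^\top z$ over $\sqrt k(\Theta-\theta^*)$. These sets increase, and their union is dense in $\mathcal T$. The minimizers therefore converge whenever the coefficients do. By the central limit theorem, $\sqrt k\,u_k$ converges in law to the minimizer in (7), and by (a) the means converge. That minimizer always lies in $\mathcal T$, and it lies in the interior with positive probability. Hence $v\in\operatorname{int}\mathcal T$.

*Stochastic gradients.* Rescaling $g_k$ and $\xi_k$ by $\sqrt\beta$, we may assume $\beta=1$. For large $k$,
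$$\mathbb E[|u_k|^2\mid\mathcal F_{k-1}]\le(1-c\epsilon_k^2)|u_{k-1}|^2+C\epsilon_k^4.$$
The difference of two runs with common data obeys the same bound without the last term. Since $\epsilon_{k-1}^2/\epsilon_k^2=1+o(\epsilon_k^2)$, induction gives (a) and (b). It also shows that restarting from $\theta^*$ at time $i$ changes $u_k/\epsilon_k$ by at most $Ce^{-c(\tau_k-\tau_i)}$ in $L^2$. Consistency follows from supermartingale convergence, as $\sum\epsilon_k^4<\infty$.

For (c), fix $S>0$ and let $i$ be the last index with $\tau_k-\tau_i\ge S$. Then $\epsilon_i/\epsilon_k\to1$. For $i\le j\le k$, put $z_j=u_j/\epsilon_k$, using either the actual run or the restarted one. These variables are bounded in $L^2$, and
$$z_j=z_{j-1}+h_j+a_j,\qquad h_j=-\epsilon_j^2g_jg_j^\top z_{j-1}+\epsilon_j^2\epsilon_k^{-1}g_j\xi_j.$$
The projection term $a_j$ satisfies
$$\langle a_j,y-z_j\rangle\ge0\quad\text{for all }y\in\mathcal T_k:=(\Theta-\theta^*)/\epsilon_k.\tag{8}$$

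Fix a unit ball, with center $y_0$, that lies in $\mathcal T_k$ for all large $k$. By (8), $\langle a_j,y_0-z_j\rangle\ge|a_j|$, so
$$|z_j-y_0|^2+2|a_j|\le|z_{j-1}+h_j-y_0|^2.$$
Taking expectations and summing gives $\mathbb E\sum_j|a_j|\le C(1+S)$. Applying (8) with $y=z_r$ also gives
$$\Big|\sum_{r<j\le s}a_j\Big|^2\le2\sum_{r<j\le s}\Big\langle a_j,\sum_{r<j'\le j}a_{j'}\Big\rangle\le2\max_{r<j\le s}\Big|\sum_{r<j'\le j}h_{j'}\Big|\sum_j|a_j|.$$

Interpolate at the times $\tau_j-\tau_i$. The noise part of $\sum h_j$ converges in law to $\sigma Q^{1/2}B$, where $B$ is a Brownian motion. The drift part is tight by Cauchy–Schwarz, and replacing $g_jg_j^\top$ by $Q$ changes it by a martingale of vanishing variance. The last display then gives tightness of $\sum a_j$ in the uniform topology. Every weak limit on $[0,S]$ satisfies
$$Z_t=Z_0-\int_0^tQZ_s\,ds+\sigma Q^{1/2}B_t+A_t\in\mathcal T,\qquad\int_0^t\langle Y_s-Z_s,dA_s\rangle\ge0.\tag{9}$$
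Here $A$ is continuous with finite variation, and $Y$ is any continuous path in $\mathcal T$. The inequality follows by testing (8) with $\Pi_{\mathcal T_k}Y$, which tends to $Y$ uniformly.

Two solutions of (9) with the same path $B$ satisfy $d|Z-Z'|^2\le0$. The restarted run has $Z_0=0$, so its limit law is unique and its mean at time $k$ converges. The restart error is at most $Ce^{-cS}$, and $S$ is arbitrary. Hence $\mathbb Eu_k/\epsilon_k$ converges to some $v\in\mathcal T$.

For a weak limit of the actual run, we now have $\mathbb EZ_t=v$ for all $t$. If $v\in\partial\mathcal T$, choose $\nu\ne0$ with $\langle\nu,\cdot\rangle\ge0$ on $\mathcal T$ and $\langle\nu,v\rangle=0$. Then $\langle\nu,Z_t\rangle\equiv0$. By (9), $\langle\nu,Q^{1/2}B_t\rangle$ has finite variation, which is impossible. ∎

We next show that the fluctuations about the bias have a finite total effect. We use the following fact.

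**(M)** If, for each $l\ge0$, $(U_{j,l})_j$ is a martingale difference sequence with $\sum_j\|U_{j,l}\|^2\le Ce^{-cl}$, then $\sum_j\sum_lU_{j,l}$ converges almost surely.

Indeed, each series in $j$ converges, and $\sum_l\sup_J|\sum_{j\le J}U_{j,l}|$ is integrable by Doob's inequality. Dominated convergence in $l$ then applies.

**Lemma 6:** Suppose (A1), (A3) and (A5) hold, and $\sum\gamma_k^2<\infty$. For every Lipschitz $\psi:K\to\mathbb R^m$, the series
$$\sum_k\gamma_k\langle\theta_k-\mathbb E\theta_k,\psi(x_k)\rangle$$
converges almost surely.

*Proof:* For $j\ge0$, let $W_j=\{k:j\le\tau_k<j+1\}$, $k_j=\min W_j$, $\mathcal G_j=\mathcal F_{k_j}$ and $\Gamma_j^2=\sum_{W_j}\gamma_k^2$. Put $k_{-1}=1$, $\mathcal G_{-1}=\mathcal F_0$ and $\Gamma_{-1}=0$. Then
$$\sum_j\Gamma_j^2<\infty,\qquad\sum_{k\in W_j}\gamma_k\epsilon_k\le\sqrt2\,\Gamma_j.$$
By Lemma 5(a), the sum of the absolute values of the terms in $W_j$ has $L^2$ norm at most $C\Gamma_j$. It therefore tends to zero almost surely, and it suffices to sum over complete windows.

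For $k\in W_j$, write
$$\theta_k-\mathbb E\theta_k=\sum_{l=0}^{j+1}\Delta_{k,l},\qquad\Delta_{k,l}=\mathbb E[\theta_k\mid\mathcal G_{j-l+1}]-\mathbb E[\theta_k\mid\mathcal G_{j-l}].$$
Lemma 5 gives $\|\Delta_{k,l}\|\le C\epsilon_ke^{-cl}$.

Let $y^i_k$ follow the recursion $y_{k+1}=\Pi_K(y_k-\gamma_kF^*(y_k))$, started from $x_{k_i}$ at time $k_i$. This whole sequence is $\mathcal G_i$-measurable. Since $F^*$ is monotone and Lipschitz,
$$\|x_{k+1}-y^i_{k+1}\|^2\le\big((1+C\gamma_k^2)\|x_k-y_k^i\|+C\gamma_k\epsilon_k\big)^2+C\gamma_k^2.$$
By induction, $\|x_k-y^i_k\|$ is at most $C\sum\gamma_r\epsilon_r+C(\sum\gamma_r^2)^{1/2}$, with sums over $k_i\le r<k$. For $k\in W_j$, this is at most $C(\Gamma_i+\dots+\Gamma_j)$.

In the term containing $\Delta_{k,l}$, replace $x_k$ by $y_k^{j-l}$. The expected total absolute error is at most
$$C\sum_le^{-cl}\sum_j\Gamma_j(\Gamma_{j-l}+\dots+\Gamma_j)\le C\sum_l(l+1)e^{-cl}\sum_j\Gamma_j^2<\infty.$$
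What remains is the sum of the variables
$$U_{j,l}=\sum_{k\in W_j}\gamma_k\langle\Delta_{k,l},\psi(y_k^{j-l})\rangle.$$
Each is $\mathcal G_{j-l+1}$-measurable, has mean zero given $\mathcal G_{j-l}$, and satisfies $\|U_{j,l}\|\le Ce^{-cl}\Gamma_j$. Now apply (M). ∎

We can now prove the main result.

**Theorem 7:** Suppose (A1)–(A5) hold, and let $\{x_k,\theta_k\}$ be generated by Algorithm 1 with either learning rule.

(i) Almost surely, $\theta_k\to\theta^*$ and $\operatorname{dist}(x_k,X^*)\to0$.

(ii) Suppose also that $\rho(x,z)>0$ for all distinct $x,z\in X^*$, as holds when one member of the family is strictly monotone. Then VI$(X^*,D(\cdot)v)$ has a unique solution $x^\dagger$, where $v$ is given by Lemma 5. Moreover, $x_k\to x^\dagger$ almost surely and in mean.

*Proof:* Since $v\in\operatorname{int}\mathcal T$, for small $\epsilon>0$ we have $\theta^*+\epsilon v\in\Theta$ and $d(\theta^*+\epsilon v)\ge c\epsilon$. By (2), there is $\kappa'>0$ such that, for $x\in K$ and $z\in X^*$,
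$$\langle F(x;\theta^*+\epsilon v),x-z\rangle\ge\epsilon f(x,z),\qquad f(x,z):=\kappa'\rho(x,z)+\langle D(z)v,x-z\rangle.$$

In (3), take $z_k=Px_k$ or a constant $z_k\in X^*$, and write
$$\theta_k=\theta^*+\epsilon_kv+o(\epsilon_k)+(\theta_k-\mathbb E\theta_k).$$
In both cases $D(x_k)^\top(x_k-z_k)$ is a Lipschitz function of $x_k$. Lemma 6 therefore gives
$$|x_{k+1}-z_k|^2\le|x_k-z_k|^2-2\gamma_k\epsilon_kf(x_k,z_k)+o(\gamma_k\epsilon_k)+e_k',\tag{10}$$
where $\sum e_k'$ converges almost surely.

(i) Consistency is part of Lemma 5. Let $V_k=\operatorname{dist}^2(x_k,X^*)$ and $K'=\{x\in K:\operatorname{dist}^2(x,X^*)\ge\delta\}$. By Lemma 2, the function $f(x,Px)$ satisfies the hypothesis of Lemma 3. Since $\epsilon_k$ decreases, summation by parts in (5) gives
$$\sum_{r\le k<s}\gamma_k\epsilon_k\big(f(x_k,Px_k)-c\big)\ge-N\epsilon_r$$
on every interval spent in $K'$. With (10), this yields (6), and Lemma 4 applies.

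(ii) For $x,z\in X^*$, we have $\langle F^*(x)-F^*(z),x-z\rangle=0$. The proof of Lemma 1(i) then gives
$$\langle(D(x)-D(z))v,x-z\rangle\ge\kappa'\rho(x,z).$$
So $D(\cdot)v$ is strictly monotone on the compact convex set $X^*$, and $x^\dagger$ exists and is unique.

The continuous function $f(\cdot,x^\dagger)$ is positive on $X^*\setminus\{x^\dagger\}$. By (i) and compactness, for each $\delta>0$ there is $c>0$ such that $f(x_k,x^\dagger)\ge c$ for all large $k$ with $|x_k-x^\dagger|^2\ge\delta$. Thus (10) yields (6) for $V_k=|x_k-x^\dagger|^2$. Convergence in mean follows because $K$ is bounded. ∎

Since $\mathcal T$ is a cone, (7) and (9) show that $v$ is proportional to $\sigma$. The limit $x^\dagger$ therefore does not depend on the initial point, the steplengths $\gamma_k$, or the law of the noise, including its variance.

### C. Decision-dependent regressors

We now drop (A5), so $g_k$ may depend on the current decision and on the whole past. This subsection uses (LS). For $q>0$, let $\Omega_q$ be the event that $\lambda_{\min}(R_k)\ge qk$ for all large $k$. The scaled bias need no longer converge, but the estimate still spends enough time well inside $\Theta$.

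**Lemma 8:** Suppose (A1), (A3) and (A4) hold, and put $d_k=\min\{d(\theta_k),\epsilon_k\}$. There are constants $c_q,C_q>0$ such that, almost surely on $\Omega_q$,
$$\sum\gamma_k|u_k|\le C_q\sum\gamma_k\epsilon_k+o(1),\qquad\sum\gamma_kd_k\ge c_q\sum\gamma_k\epsilon_k-o(1),$$
where all sums run over $r\le k<s$.

*Proof:* Here let $W_j=[2^j,2^{j+1})$ and $A_j=\sum_{W_j}\gamma_k\epsilon_k$, so that $\sum A_j^2<\infty$. Define
$$\zeta_j=2^{-j/2}\max_{2^j\le k\le2^{j+1}}|M_k-M_{2^j}|,\qquad Y_j=2^{-j/2}|M_1|+\sum_{i\le j}2^{-(j-i)/2}\zeta_i.$$
Then $|M_k|\le2^{j/2}Y_j$ on $W_j$, and Doob's inequality gives $\mathbb E[\zeta_j^2\mid\mathcal F_{2^j}]\le C$. Split each $\zeta_i$ into its bounded conditional mean and a martingale difference, and apply (M) to the latter. For each fixed $l\ge0$ we obtain, almost surely,
$$\sum_{J\le j\le J'}A_jY_{j-l}\le C_1\sum_{J\le j\le J'}A_j+o(1)\tag{11}$$
as $J\to\infty$, uniformly in $J'$. The constant $C_1$ does not depend on $l$. In particular $A_jY_j\to0$, so incomplete windows are negligible. The first claim follows from (4) and (11) with $l=0$.

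For the second claim, let
$$E_k=\{\lambda_{\min}(R_k)<qk\}\cup\{d(\theta_k)\ge\epsilon_k\}.$$
We bound its conditional probability by a change of measure. Choose $z$ such that the closed ball of radius 2 about $z$ lies in $\operatorname{int}\mathcal T$. Choose a bounded $\varphi$ with $\mathbb E\varphi(\xi_1)=0$ and $\mathbb E\xi_1\varphi(\xi_1)=1$; a centered and rescaled sign function will do.

For $k\in W_j$, put $i=2^{j-l}$ and $h=\Lambda z/\sqrt k$, where $\Lambda\ge1$ and $l$ are fixed below. For large $k$,
$$\mathcal L=\prod_{i<t\le k}\big(1+\varphi(\xi_t)g_t^\top h\big)$$
is a probability density conditional on $\mathcal F_i$, with $\mathbb E[\mathcal L^2\mid\mathcal F_i]\le e^{C\Lambda^2}$. Under the new measure, $\xi_t$ has conditional mean $g_t^\top h$ and conditional second moment at most $2\sigma^2$. Moreover,
$$M_k-R_kh=M_i-R_ih+\sum_{i<t\le k}g_t(\xi_t-g_t^\top h).$$
On $\{|M_i|\le\sqrt k\}$, Chebyshev's inequality shows that, with new conditional probability at least $1/2$,
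$$|M_k-R_kh|\le C(1+2^{-l}\Lambda)\sqrt k.$$

Fix $\Lambda$ and $l$ so large that this bound is at most $q\Lambda\sqrt k$ and that $2^{-l/2}C_1\le1/2$. If the bound holds and $\lambda_{\min}(R_k)\ge qk$, then $R_k^{-1}M_k$ lies within $\Lambda/\sqrt k$ of $h$. For large $k$, the unconstrained estimate is then feasible and at distance at least $\epsilon_k$ from $\partial\Theta$. So the bound implies $E_k$.

Returning to the original measure by Cauchy–Schwarz, we get
$$\mathbb P(E_k\mid\mathcal F_i)\ge c\,\mathbf 1\{|M_i|\le\sqrt k\}\ge c\,(1-2^{-l/2}Y_{j-l}).$$
Let $H_j=\sum_{W_j}\gamma_k\epsilon_k\mathbf 1_{E_k}\in[0,A_j]$. The series $\sum_j(H_j-\mathbb E[H_j\mid\mathcal F_{2^{j-l}}])$ splits into $l+1$ martingales bounded in $L^2$, so it converges. With (11), this gives
$$\sum_{J\le j\le J'}H_j\ge\frac c2\sum_{J\le j\le J'}A_j-o(1).$$
On $\Omega_q$, we have $d_k\ge\epsilon_k\mathbf 1_{E_k}$ for all large $k$, and the second claim follows. ∎

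**Theorem 9:** Suppose (A1)–(A4) hold, and let Algorithm 1 use (LS). Then, almost surely on the event $\{\liminf_k\lambda_{\min}(R_k)/k>0\}$, we have $\theta_k\to\theta^*$ and $\operatorname{dist}(x_k,X^*)\to0$.

*Proof:* It suffices to work on $\Omega_q$ for rational $q>0$. Consistency follows from (4), since $M_k/k\to0$.

We first show that the estimate may be frozen on the intervals $I_i=[i^4,(i+1)^4)$. For $k\in I_i$, put $k'=i^4$. By (4), for large $k$,
$$|u_k-u_{k'}|\le C\big(|M_k-M_{k'}|+k^{-1/4}|M_{k'}|\big)/k.$$
The right side has expectation $O(k^{-5/8})$, and $\sum\gamma_kk^{-5/8}<\infty$. Also, $\sum_i\mathbb E|M_{i^4}|/i^4<\infty$. Let $a_k$ be either $d_k$ or the positive or negative part of a coordinate of $u_k$. Then, almost surely on $\Omega_q$,
$$\sum_k\gamma_k|a_k-a_{k'}|+\sum_ia_{i^4}<\infty.$$
Applying (5) on each $I_i\cap[r,s)$ therefore gives
$$\sum_{r\le k<s}\gamma_ka_k(f(x_k)-c)\ge-o(1)\tag{12}$$
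on intervals spent in $K'$, for any $f$, $K'$ and $c$ as in Lemma 3.

Let $V_k=\operatorname{dist}^2(x_k,X^*)$, and consider an interval on which $V_k\ge\delta$. By (2) and (3),
$$V_s-V_r\le-2\kappa\sum\gamma_kd_k\rho(x_k,Px_k)-2\sum\gamma_k\langle u_k,\psi_0(x_k)\rangle+o(1).$$
By Lemma 2, inequality (12) applies to $\rho(x,Px)$ on $\{\operatorname{dist}^2(\cdot,X^*)\ge\delta\}$. For any $\eta>0$, it also applies on $K$ to $\eta$ plus or minus each coordinate of $\psi_0$. Hence
$$V_s-V_r\le-2\kappa c\sum\gamma_kd_k+2\eta\sqrt m\sum\gamma_k|u_k|+o(1),$$
with $c$ independent of $\eta$. For small $\eta$, Lemma 8 turns this into (6), and Lemma 4 completes the proof. ∎

The excitation condition holds, for example, when $m=1$ and $|g(x)|$ is bounded away from zero. It also holds for random regressors $g(x_k,\omega_k)$ whose conditional second moment matrices are uniformly positive definite. For $g_k=g(x_k)$ with $g$ continuous and $m\ge2$, convergent iterates cannot be persistently exciting. In that case the theorem serves only to rule out persistently exciting motion away from $X^*$.

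## IV. SHARPNESS AND EXAMPLES

Throughout this section, (A1), (A3) and (A5) hold, and $w_k=0$.

### A. Necessity of the steplength condition

When $\sum\gamma_k\epsilon_k$ is finite, the joint scheme inherits the failures of the scheme with known parameter.

**Proposition 10:** Suppose $\sum\gamma_k^2<\infty$ and $\sum\gamma_k\epsilon_k<\infty$. Let $y_{k+1}=\Pi_K(y_k-\gamma_kF^*(y_k))$, and suppose $\delta=\limsup_k\operatorname{dist}(y_k,X^*)>0$. If the decision update of Algorithm 1 is started at time $r$ from $x_r=y_r$, then
$$\mathbb P\big(\operatorname{dist}(x_k,X^*)\to0\big)\le\frac C\delta\sum_{k\ge r}\gamma_k\epsilon_k,$$
which tends to zero as $r\to\infty$.

*Proof:* Monotonicity and Lipschitz continuity give
$$|x_{k+1}-y_{k+1}|\le(1+C\gamma_k^2)|x_k-y_k|+C\gamma_k|u_k|.$$
Hence $\sup_{k\ge r}|x_k-y_k|\le C\sum_{k\ge r}\gamma_k|u_k|$. Apply Lemma 5(a) and Markov's inequality. ∎

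### B. Sample problems

*1) A rotation:* Let $K$ be the unit disk and let $J$ be rotation by $\pi/2$. Take $F(x;\theta)=Jx+\theta x$, $\Theta=[0,1]$, $\theta^*=0$, $g_k=1$ and $x_1\ne0$. Then $X^*=\{0\}$. If $\theta^*$ is known, $|x_k|$ is nondecreasing for every choice of steplengths.

**Proposition 11:** In this example, the following hold almost surely.

(i) Let $\sum\gamma_k^2<\infty$. For either learning rule, $x_k\to0$ if and only if $\sum\gamma_k\epsilon_k=\infty$. In that case,
$$\log|x_k|\sim-v\sum_{i<k}\gamma_i\epsilon_i.$$

(ii) For (LS) with $\gamma_k=\gamma/\sqrt k$, put $\chi=\gamma\sigma/\sqrt{2\pi}-\gamma^2/2$. If $\chi>0$, then $|x_k|=k^{-\chi+o(1)}$. If $\chi<0$, then $|x_k|=1$ infinitely often.

*Proof:* We have $\log|x_{k+1}|=\min\{0,\log|x_k|+s_k\}$, where
$$s_k=\tfrac12\log\big((1-\gamma_k\theta_k)^2+\gamma_k^2\big)=-\gamma_k\theta_k+\tfrac12\gamma_k^2+O(\gamma_k^2\theta_k^2+\gamma_k^4).$$
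In both cases the remainders are summable almost surely. If the partial sums of $s_k$ are bounded above, then $\log|x_k|=\sum_{i<k}s_i+O(1)$. If they tend to $+\infty$, then $|x_k|=1$ infinitely often.

In (i), Lemma 6 with $\psi=1$ shows that $\sum\gamma_k(\theta_k-\mathbb E\theta_k)$ converges. Since $\mathbb E\theta_k\sim v\epsilon_k$ with $v>0$, the claim follows.

In (ii), apply that lemma with $\psi=1$ and the square-summable weights $\gamma_k/\log(k+1)$. Kronecker's lemma gives $\sum_{i<k}\gamma_i(\theta_i-\mathbb E\theta_i)=o(\log k)$. By (7), $v=\sigma/\sqrt{2\pi}$, so $\sum_{i<k}s_i=(-\chi+o(1))\log k$. ∎

In this example, noisier observations give faster convergence. The restriction to monotone models is essential. With $\Theta=[-1,1]$, symmetric noise and (LS), we have $\mathbb E\theta_k=0$, and the same calculation shows that no square-summable steplengths give convergence.

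*2) Matrix games:* Consider problem a) of Section II-A with $\theta^*=0$ and $Q=\operatorname{diag}(q_i)$. Here $\mathcal T$ is the nonnegative orthant. For (LS), formula (7) gives $v_i=\sigma/\sqrt{2\pi q_i}$. Under (A4), gradient play therefore converges to
$$x^\dagger=\arg\min_{x\in X^*}\sum_i\frac{x_i^2}{\sqrt{q_i}}.$$
For (SG), the coordinates of (9) are reflected Ornstein–Uhlenbeck processes, and $v_i=\sigma\sqrt{\beta/\pi}$ for every $i$. The limit is then the least-norm equilibrium, which is the point that Tikhonov regularization selects.

## V. CONCLUDING REMARKS

A joint scheme that keeps its estimates within a suitable family of monotone models regularizes itself. The size of the estimation error acts as the Tikhonov parameter, and the direction of the bias determines the regularizing map. Plain projected gradient steps can therefore converge with a learned parameter on problems where they fail with the true one.

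Our general statements are asymptotic, and we have obtained rates only for the rotation. Two questions remain open here: rates for general monotone maps, and the identity of the limit when the regressors depend on the decisions.

## REFERENCES

[1] H. Jiang and U. V. Shanbhag, "On the convergence of joint schemes for online computation and supervised learning," in *Proc. IEEE Conf. Decision and Control*, 2012.

[2] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[3] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2018.

[4] H. Jiang and U. V. Shanbhag, "On the solution of stochastic optimization and variational problems in imperfect information regimes," *SIAM J. Optim.*, vol. 26, pp. 2394–2429, 2016.

[5] H. Ahmadi and U. V. Shanbhag, "On the resolution of misspecified convex optimization and monotone variational inequality problems," *Comput. Optim. Appl.*, vol. 77, pp. 125–161, 2020.

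[6] N. K. Dey, M. M. Ahmadi, E. Yazdandoost Hamedani, and A. Jalilzadeh, "On the analysis of misspecified variational inequalities with nonlinear constraints," arXiv:2602.00448, 2026.

[7] E. K. Ryu, K. Yuan, and W. Yin, "ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems," arXiv:1905.10899, 2019.

[8] H. Chernoff, "On the distribution of the likelihood ratio," *Ann. Math. Statist.*, vol. 25, 1954.

[9] R. Buche and H. J. Kushner, "Rate of convergence for constrained stochastic approximation algorithms," *SIAM J. Control Optim.*, vol. 40, 2002.

[10] H. Tanaka, "Stochastic differential equations with reflecting boundary condition in convex regions," *Hiroshima Math. J.*, vol. 9, 1979.

[11] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, vol. 3, 1975.

[12] M. Benaïm and S. J. Schreiber, "Ergodic properties of weak asymptotic pseudotrajectories for semiflows," *J. Dynam. Differential Equations*, vol. 12, 2000.

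[13] J.-B. Baillon and H. Brezis, "Une remarque sur le comportement asymptotique des semigroupes non linéaires," *Houston J. Math.*, vol. 2, 1976.
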